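# The limits of the ergodic decomposition of asymptotically mean stationary random fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is determined how far the ergodic decomposition of asymptotically mean stationary (AMS) sources extends to actions of a noncompact, locally compact, second countable amenable group on standard spaces, with averages taken along a left Følner sequence. The decomposition holds for all such actions if and only if the sequence satisfies a geometric halo condition. Otherwise there is an AMS source, whose averages even converge in total variation, carried by a set that is null for every ergodic AMS source. All Følner sequences of a group satisfy the condition exactly when the identity has a compact conjugation-invariant neighbourhood. For rigid motions of $\mathbb R^d$, $d\ge2$, and convex windows that contain the origin and have inradius tending to infinity, the condition means bounded eccentricity. For Følner boxes with half-sides $a_n,b_n,c_n$ in matrix coordinates on the real Heisenberg group, it means $a_n\le c_ne^{O(b_n)}$.

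## 1 Introduction

Our aim is to find the point at which AMS sources cease to be mixtures of ergodic AMS sources.

Asymptotic mean stationarity, as developed by Gray and Kieffer [7], requires that the averaged shifts of a source converge on every event. Gray and Saadat [8] decomposed two-sided AMS sources with standard alphabets into ergodic AMS sources, by a reduction to the stationary case. Schönhuth [14] obtained the decomposition for an arbitrary measurable transformation of a standard space. His key lemma says that the defining convergence is automatically uniform over the events.

For stationary sources, the ergodic decomposition survives the passage from time shifts to any locally compact second countable group [17]. AMS sources can be defined whenever the group has a Følner sequence of averaging windows. As group actions are invertible, one might expect the easy two-sided theorem to carry over as well. It does not. We identify exactly the window sequences for which it does. Two consequences are:

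1. Let a planar random pattern be viewed from a uniformly random point of a window, with uniformly random orientation. The decomposition holds for the windows $[-n,n]^2$ and fails for $[-n^2,n^2]\times[-n,n]$.
2. In the real Heisenberg group, it holds for boxes with half-sides $(2^n,n,n^2)$ and fails for boxes with half-sides $(n!,n,n^2)$.

The failures persist when the conclusion of Schönhuth's key lemma is added as a hypothesis. In both examples they are caused by Besicovitch sets.

*Remark 1.* The closest positive results known to us come from coupling. Thorisson [16] and Georgii [6] showed that sources which agree on invariant events can be coupled by a random transformation. Their averages therefore merge in total variation if the windows are asymptotically *right* invariant. For windows that are Følner on both sides, this gives lemma 4 below, from which the decomposition follows quickly. For point processes on the line, that lemma is also in [13, th. 4.1]. We assume only *left* invariance, which is what makes the limit stationary and the mean ergodic theorem valid. We know of no earlier counterexample or exact criterion in this setting.

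Halo conditions go back to Busemann and Feller [2]. Hagelstein and Parissis [9] carried them to ergodic theory by Calderón's transference [3]. Lecluse [11] proved almost everywhere divergence of ergodic averages along rectangles in certain sets of directions. The latter two papers concern commuting transformations, and for abelian groups our obstruction never occurs.

Section 2 states the results and a key lemma. Section 3 collects preliminaries, and section 4 proves the lemma. In section 5 we construct the counterexample in three steps and then prove the converse. Section 6 provides two planar estimates, and section 7 evaluates the criterion. We close with a discussion in section 8. Technical proofs are placed in appendices A–C.

## 2 Basic Notations and Statement of Results

Throughout, $G$ is a noncompact, locally compact, second countable amenable group with identity $e$ and left Haar measure $|\cdot|$. Unless said otherwise, a *neighbourhood* is a relatively compact open neighbourhood of $e$. A *Følner sequence* consists of compact sets $F_n$ of positive measure such that
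$$|gF_n\,\triangle\,F_n|/|F_n|\to0\qquad\text{for all }g\in G.\tag{1}$$
We write $\mu_n$ for the normalized Haar measure on $F_n$.

A *$G$-space* is a standard Borel space $(\Omega,\mathcal B)$ with a jointly measurable action of $G$. A *source* is a probability measure on it. Let $\mathcal I$ be the $\sigma$-algebra of events $I$ with $gI=I$ for all $g$. A source is *stationary* if it is $G$-invariant, and *ergodic* if it takes only the values $0$ and $1$ on $\mathcal I$. We put $\|P-Q\|=\sup_B|P(B)-Q(B)|$.

Let $\mu*P$ be the law of $h\omega$ for independent $h\sim\mu$ and $\omega\sim P$. A source $P$ is *AMS* if there is a source $\bar P$, its *stationary mean*, such that
$$(\mu_n*P)(B)\to\bar P(B)\qquad\text{for all }B\in\mathcal B.$$
By (1), $\bar P$ is stationary, and it agrees with $P$ on $\mathcal I$. For $G=\mathbb Z$ and $F_n=\{0,\dots,n-1\}$ this is the usual definition.

Fix a neighbourhood $V$. For $B\in\mathcal B$ and $0<\lambda<1$ put
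$$A_n(B,\omega)=\mu_n\{h:h\omega\in B\},\qquad M_n(B,\omega)=\sup_{v\in V}A_n(B,v\omega),$$
$$H_n(B,\lambda)=\{\omega:M_n(B,\omega)>\lambda\}.$$
Thus $A_n$ is the frequency of $B$ in the $n$-th window. The *halo* $H_n$ consists of the points where a bounded move of the observer raises this frequency above $\lambda$. These definitions apply in particular to $G$ acting on itself by left multiplication.

**Definition 1.** Let $\kappa_n(\lambda)$ be the supremum of $|H_n(E,\lambda)|/|E|$ over Borel sets $E\subset G$ with $0<|E|<\infty$. The sequence $(F_n)$ satisfies the **halo condition** if $\sup_n\kappa_n(\lambda)<\infty$ for every $\lambda\in(0,1)$.

The condition does not depend on $V$ (lemma 2). Our main result is the following dichotomy.

**Theorem 1.** *Let $(F_n)$ be a Follower sequence in the sense of (1).*

*(a) If the halo condition fails, there are a $G$-space, an AMS source $P$ on it with $\|\mu_n*P-\bar P\|\to0$, and an event $Z$ such that*
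$$P(Z)=1,\qquad R(Z)=0\quad\text{for every ergodic AMS source }R.$$
*In particular, $P$ is not a mixture of ergodic AMS sources.*

*(b) If the halo condition holds, then for every AMS source $P$ on a $G$-space there are $\Omega_0\in\mathcal I$ with $P(\Omega_0)=1$ and a measurable family $(P_\omega)_{\omega\in\Omega_0}$ of ergodic AMS sources such that $P_{g\omega}=P_\omega$ for all $g$ and*
$$\int f\,dP=\int\Big(\int f\,dP_\omega\Big)dP(\omega)\qquad\text{for all }f\in L_1(P).$$

The next three theorems decide which alternative occurs. Recall that $G$ is an *[IN] group* if $e$ has a compact neighbourhood that is invariant under all conjugations. Abelian groups and discrete groups are examples.

**Theorem 2.** *If $G$ is an [IN] group, every Følner sequence satisfies the halo condition. Otherwise, for every Følner sequence $(F_n)$ there are $g_n\in G$ such that the Følner sequence $(F_ng_n)$ violates it.*

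**Theorem 3.** *Let $G=\mathbb R^d\rtimes SO(d)$ with $d\ge2$. Let $D_n\subset\mathbb R^d$ be compact convex sets containing $0$, with inradii $r_n\to\infty$. Then $F_n=\{h:h^{-1}0\in D_n\}$ is a Følner sequence. It satisfies the halo condition if and only if*
$$\sup_n\ \operatorname{diam}(D_n)/r_n<\infty.$$

**Theorem 4.** *Let $G$ be $\mathbb R^3$ with the product $(x,y,z)(x',y',z')=(x+x',y+y',z+z'+xy')$. Let $a_n,b_n,c_n\ge1$, with $a_n$, $b_n$ and $c_n/b_n$ tending to infinity. Then $F_n=[-a_n,a_n]\times[-b_n,b_n]\times[-c_n,c_n]$ is a Følner sequence. It satisfies the halo condition if and only if*
$$\sup_n\ \frac{\log(a_n/c_n)}{b_n}<\infty.$$

The counterexample is made from a Poisson process. Let $X$ be the standard space of locally finite counting measures on $G\times[0,\infty)$, where $g$ moves an atom $(p,t)$ to $(gp,t)$. Let $m$ be the law of the Poisson process with intensity $dp\,dt$. This is a stationary source. The key lemma says that arbitrarily small moves can make a rare event frequent.

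**Lemma 1.** *Suppose that $\sup_n\kappa_n(\lambda)=\infty$. For every neighbourhood $W$, every $\varepsilon>0$ and every $N$, there are $n>N$, an event $B\subset X$ and a measurable map $\tau:X\to W$ with countably many values such that*
$$m(B)\le\varepsilon,\qquad m\{x:A_n(B,\tau(x)x)>\lambda\}\ge1-\varepsilon.$$

## 3 Preliminaries

### 3.1 Two Classical Theorems

**Theorem 5 (Varadarajan [17]).** *If a $G$-space carries a stationary source, there is a measurable map $\omega\mapsto\beta_\omega$ into the stationary ergodic sources such that:*

- *$\beta_{g\omega}=\beta_\omega$ for all $g$ and $\omega$;*
- *$\nu\{\beta=\nu\}=1$ for every stationary ergodic $\nu$;*
- *$Q=\int\beta_\omega\,dQ(\omega)$ for every stationary $Q$.*

In particular, a stationary source is determined by its values on $\mathcal I$.

**Theorem 6 (Emerson and Greenleaf [5]).** *For every compact subset $K$ of the amenable group $G$ there is a compact $U$ with $|U|>0$ and $|KU|\le2|U|$.*

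### 3.2 Halos

Left invariance and Fubini's theorem give, for Borel $E\subset G$,
$$\int_GA_n(E,g)\,dg=|E|.\tag{2}$$
Put $\eta_n(w)=\|\mu_n*\delta_w-\mu_n\|$. Translation is continuous in $L_1(G)$, so $\eta_n(w)\to0$ as $w\to e$, for each fixed $n$. In every $G$-space,
$$|A_n(B,w\omega)-A_n(B,\omega)|\le\eta_n(w).\tag{3}$$
Hence the supremum defining $M_n$ can be taken over a countable dense subset of $V$, and halos are measurable.

**Lemma 2.** *A change of $V$ changes $\kappa_n(\lambda)$ by at most a factor independent of $n$ and $\lambda$. Each $\kappa_n(\lambda)$ is finite.*

*Proof.* The halo of $E$ is $V^{-1}S$, where $S=\{A_n(E,\cdot)>\lambda\}$. For another neighbourhood $W$, cover $V^{-1}$ by $j$ left translates of $W^{-1}$. Then $|V^{-1}S|\le j|W^{-1}S|$, which proves the first claim. For fixed $n$, choose $W$ with $\eta_n\le\lambda/2$ on $W$. By (3), $W^{-1}S\subset\{A_n(E,\cdot)>\lambda/2\}$. By (2), this set has measure at most $2|E|/\lambda$. ⋄

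### 3.3 The Poisson Source

**Lemma 3.** *If $Q\ll m$ is a source on $X$, then $\|\mu_n*Q-m\|\to0$.*

This is a variance computation, carried out in appendix A.

## 4 Proof of Lemma 1

We amplify one bad set by using many random copies of it, an idea that goes back to Stein [15]. Here the Poisson process supplies the copies.

Form all halos with $W$ in place of $V$. By lemma 2, there are $n>N$ and $E\subset G$ with $0<|E|<\infty$ whose halo $H=H_n(E,\lambda)$ satisfies $|H|\ge|E|/\varepsilon^2$. Put $t=\varepsilon/|E|$ and
$$B=\{x:x(E\times[0,t])\ge1\}.$$
Then $m(B)\le t|E|=\varepsilon$.

With probability $1-e^{-t|H|}\ge1-e^{-1/\varepsilon}\ge1-\varepsilon$, the configuration $x$ has an atom in $H\times[0,t]$. Let $p\in H$ be its position. Since $hwp\in E$ implies $hwx\in B$, we get
$$M_n(B,x)\ge M_n(E,p)>\lambda.$$
Fix a dense sequence in $W$. Let $\tau(x)$ be its first member $w$ with $A_n(B,wx)>\lambda$, and let $\tau(x)=e$ if there is none. By (3), this map has the required property. ⋄

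## 5 Proof of Theorem 1

### 5.1 Sketch of the Proof Strategy

For (a), fix $\lambda$ with $\sup_n\kappa_n(\lambda)=\infty$. Let $\Theta=\{0,1\}^{\{1,2,\dots\}}$ carry the product measure $\pi$ with $\pi(\theta_k=1)=1/k$. Our space is $\Omega=\Theta\times X$, with the action $g(\theta,x)=(\theta,gx)$.

**Step 1.** We subject the Poisson process to a convergent sequence of moves from lemma 1, performing the $k$-th move only when $\theta_k=1$.

**Step 2.** At each window size only one move has a noticeable effect. As $1/k\to0$, the resulting source is AMS.

**Step 3.** An ergodic source has a fixed label $\theta$. As $\sum1/k=\infty$, a typical label calls for infinitely many moves, and this excludes asymptotic mean stationarity.

Part (b) is proved in subsection 5.5.

### 5.2 Step 1

We choose integers $N_1<n_1<N_2<n_2<\cdots$, symmetric neighbourhoods $W_k$, events $B_k\subset X$ and countably valued measurable maps $\tau_k:X\to W_k$. They define random variables on $(\Omega,\pi\otimes m)$ by
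$$x_0=x,\qquad x_k=w_kx_{k-1},\qquad w_k=\begin{cases}\tau_k(x_{k-1})&\text{if }\theta_k=1,\\ e&\text{if }\theta_k=0.\end{cases}$$
Let $Q_k^\theta$ be the law of $x_k$ for fixed $\theta$. It depends only on $\theta_1,\dots,\theta_k$. Also $Q_k^\theta\ll m$, because $x_k$ is the image of $x$ under one of countably many group elements.

Start with $n_0=0$ and $W_0=V$, and fix a compatible metric on $G$. At stage $k$ there are only finitely many laws $Q_{k-1}^\theta$, so the following choices can be made in turn.

1. By lemma 3, choose $N_k>n_{k-1}$ such that
$$\|\mu_n*Q_{k-1}^\theta-m\|\le2^{-k}\qquad\text{for all }n\ge N_k\text{ and all }\theta.\tag{4}$$
2. Choose $W_k$ of diameter at most $1/k$ such that $\overline{W_k^2}\subset W_{k-1}$ and $\eta_n\le2^{-k}$ on $\overline{W_k^2}$ for all $n\le N_k$.
3. Choose $0<\varepsilon_k\le2^{-k}$ such that $m(C)\le\varepsilon_k$ implies $Q_{k-1}^\theta(C)\le2^{-k}$ for all $\theta$. Apply lemma 1 to $W_k,\varepsilon_k,N_k$ to obtain $n_k,B_k,\tau_k$.

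The last choice gives $m(B_k)\le2^{-k}$ and
$$Q_k^\theta\{A_{n_k}(B_k,\cdot)>\lambda\}\ge1-2^{-k}\qquad\text{whenever }\theta_k=1.\tag{5}$$

Downward induction on $k$ shows that $w_l\cdots w_k\in W_k^2$ for $l\ge k$. Hence the products $\gamma_l=w_l\cdots w_1$ with $l\ge k$ lie in the compact set $\overline{W_{k+1}^2}\,\gamma_k\subset W_k\gamma_k$. Any two cluster points $\gamma,\gamma'$ therefore satisfy $\gamma'\gamma^{-1}\in W_k^2$ for all $k$, and so coincide. Thus $\gamma_l$ converges to a measurable limit $\gamma$.

Put $y=\gamma x$. Then $y\in\overline{W_{k+1}^2}\,x_k$, so (3) yields
$$|A_n(B,y)-A_n(B,x_k)|\le2^{-k-1}\qquad\text{for all events }B\text{ and all }n\le N_{k+1}.\tag{6}$$
We define $P$ as the law of $(\theta,y)$. We write $Q^\theta$ for the law of $y$ when $\theta$ is fixed.

### 5.3 Step 2

Let $N_k\le n<N_{k+1}$. Integrating (6) gives $\|\mu_n*Q^\theta-\mu_n*Q_k^\theta\|\le2^{-k-1}$. If $\theta_k=0$, then $Q_k^\theta=Q_{k-1}^\theta$ and (4) applies. The remaining labels have probability $1/k$. Therefore
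$$\|\mu_n*P-\pi\otimes m\|\le\int\|\mu_n*Q^\theta-m\|\,d\pi(\theta)\le\frac1k+2^{1-k}.$$
So $P$ is AMS with stationary mean $\pi\otimes m$, and the convergence is uniform over the events.

### 5.4 Step 3

The event $B_\infty=\limsup_kB_k$ is $m$-null. The events
$$C_k=\Big(\bigcup_{j\ge k}B_j\Big)\setminus B_\infty$$
decrease to the empty set. Let $Z$ consist of those $(\theta,u)\in\Omega$ for which $\theta_k=1$ infinitely often and
$$A_{n_k}(C_k,u)\ge\lambda/2\qquad\text{for all sufficiently large }k\text{ with }\theta_k=1.$$

We first check that $P(Z)=1$. By the second Borel–Cantelli lemma, almost every $\theta$ has infinitely many ones. Fix such a $\theta$. Since $\int A_{n_k}(B_\infty,\cdot)\,dm=m(B_\infty)=0$ and $Q_k^\theta\ll m$, estimate (5) remains true with $C_k$ in place of $B_k$. The first Borel–Cantelli lemma and (6) now give $(\theta,y)\in Z$ almost surely.

Let $R$ be an ergodic AMS source on $\Omega$. Every event that depends only on the label is invariant, so $R$ is concentrated on a single label $\theta$. If this label has finitely many ones, then $R(Z)=0$. Otherwise, let $k\to\infty$ through the indices with $\theta_k=1$. For each $j$, Fatou's lemma gives
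$$\bar R(\Theta\times C_j)=\lim_k\int A_{n_k}(C_j,u)\,dR\ \ge\ \liminf_k\int A_{n_k}(C_k,u)\,dR\ \ge\ \frac\lambda2R(Z).$$
The left side tends to $0$ as $j\to\infty$. Hence $R(Z)=0$, which proves (a). ⋄

### 5.5 The Converse

From here on take $V$ symmetric, and let $\rho$ be the normalized Haar measure on $V$.

**Lemma 4.** *Assume the halo condition. If a source $P$ agrees on $\mathcal I$ with a stationary source $Q$, then $\rho*P\ll Q$, and $P$ is AMS with stationary mean $Q$.*

*Proof.* Let $Q(B)=0$. The event $\{\omega:|\{g:g\omega\in B\}|>0\}$ is invariant, and it is $Q$-null by Fubini's theorem. So it is $P$-null, and $(\rho*P)(B)=0$.

Next we use Calderón's transference. Let $B$ be any event, put $K=F_n\overline V$, and take $U$ from theorem 6. With $E_\omega=\{g\in KU:g\omega\in B\}$ we have $M_n(B,u\omega)=M_n(E_\omega,u)$ for $u\in U$. Hence
$$|\{u\in U:u\omega\in H_n(B,\lambda)\}|\le\kappa_n(\lambda)|E_\omega|.$$
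Integrating with respect to $Q$ and dividing by $|U|$ gives
$$Q(H_n(B,\lambda))\le2\kappa_n(\lambda)Q(B).\tag{7}$$

If $A_n(B,\omega)>\lambda$, then $V\omega\subset H_n(B,\lambda)$. Consequently,
$$(\mu_n*P)(B)=\int A_n(B,\cdot)\,dP\le\lambda+(\rho*P)(H_n(B,\lambda)).$$
Here $\lambda$ is arbitrary. By (7), the halo condition and $\rho*P\ll Q$, it follows that $\sup_n(\mu_n*P)(B)\to0$ as $Q(B)\to0$.

The sources $\mu_n*P$ thus have uniformly integrable densities with respect to $Q$. By the Dunford–Pettis theorem, every subsequence has a further subsequence that converges on all events to some source. That source is stationary by (1), and it agrees with $Q$ on $\mathcal I$. By theorem 5 it equals $Q$. ⋄

Now let $P$ be AMS. Lemma 4 gives $\rho*P=\varphi\bar P$ for a density $\varphi$. As in [14, appendix B], we show that one density serves for almost all components.

Take $\beta$ from theorem 5. It has the same law $\sigma$ under $P$ and $\bar P$. Let $P^\nu$ be a regular conditional distribution of $P$ given $\beta=\nu$. For an event $B$ and a measurable set $S$ of sources, the invariance of $\beta$ and theorem 5 yield
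$$\int_S(\rho*P^\nu)(B)\,d\sigma(\nu)=(\rho*P)(B\cap\beta^{-1}S)=\int_S\int_B\varphi\,d\nu\,d\sigma(\nu).$$
Letting $B$ run through a countable generating field, we find a measurable $S_0$ with $\sigma(S_0)=1$ on which $\rho*P^\nu=\varphi\nu$.

Put $\Omega_0=\beta^{-1}S_0$ and $P_\omega=P^{\beta_\omega}$. If $\omega\in\Omega_0$, $I\in\mathcal I$ and $\beta_\omega(I)=0$, then $P_\omega(I)=(\rho*P_\omega)(I)=0$. As $\beta_\omega$ is ergodic, taking complements shows that $P_\omega=\beta_\omega$ on $\mathcal I$. So $P_\omega$ is ergodic, and it is AMS by lemma 4. The identity $P_{g\omega}=P_\omega$ follows from the invariance of $\beta$, and the integral formula holds for any regular conditional distribution. This proves (b). ⋄

## 6 Preliminaries II

### 6.1 Besicovitch Sets

The lower bounds in theorems 3 and 4 use Keich's form [10] of the classical Perron tree. Appendix B contains a proof of the version we need.

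**Lemma 5.** *For every integer $J\ge1$ there are compact sets $K_J\subset[0,1]\times\mathbb R$ and $K_J^*\subset[2,3]\times\mathbb R$ with the following properties.*

- *$0<|K_J|\le4/J$.*
- *Every vertical section of $K_J^*$ over $[2,3]$ has measure $1$.*
- *For each $(x',z')\in K_J^*$ there is $s\in[0,1)$ such that $K_J$ contains all $(x,z)$ with $0\le x\le1$ and $|z-z'-s(x-x')|\le2^{-J-1}$.*

### 6.2 A Maximal Inequality

Fix an even Schwartz function $\phi\ge0$ with $\phi\ge1$ on $[-3,3]$ and $\hat\phi$ supported in $[-1,1]$, where $\hat\phi(\xi)=\int\phi(x)e^{-ix\xi}dx$. For $a,c\ge1$ and $u\in L_2(\mathbb R^2)$ put
$$T_su(x',z')=\frac1{ac}\iint\phi(x/a)\phi(z/c)\,u(x'+x,z'+z+sx)\,dx\,dz.$$
For $j\in\mathbb Z$, let $\Pi_j$ be the Fourier projection onto the sector $\{(\xi,\zeta):|\xi+j\zeta|\le3|\zeta|\}$. Almost every frequency lies in at most seven sectors, so
$$\sum_j\|\Pi_ju\|_2^2\le7\|u\|_2^2.\tag{8}$$

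**Lemma 6.** *Let $L=\max(0,\lceil\log_2(a/c)\rceil)$. With a constant $C$ depending only on $\phi$,*
$$\Big\|\sup_{|s-j|\le2}|T_su|\Big\|_2^2\le C\big(\|u\|_2^2+L\|\Pi_ju\|_2^2\big).$$

This is Córdoba's logarithmic bound [4], with the logarithm charged to one sector only. Appendix C proves it by the Fourier method of Bourgain [1].

## 7 Proofs of Theorems 2–4

### 7.1 Proof of Theorem 2

Let $G$ be an [IN] group. Then $G$ is unimodular, and we may take $V$ symmetric and conjugation invariant. The measure $\rho$ commutes with all convolutions. By (1) and dominated convergence,
$$\|\mu_n*\rho-\mu_n\|=\|\rho*\mu_n-\mu_n\|\le\lambda/2$$
for large $n$. For these $n$ and all $v\in V$,
$$A_n(E,vg)\le\frac\lambda2+\frac1{|V|}\int_VA_n(E,uvg)\,du\le\frac\lambda2+\frac1{|V|}\int_{V^2}A_n(E,ug)\,du.$$
Markov's inequality and (2) give $\kappa_n(\lambda)\le2|V^2|/(\lambda|V|)$. Lemma 2 covers the finitely many remaining $n$.

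Now suppose that $G$ is not an [IN] group, and let $V$ be symmetric. We claim that for every compact $U$ with $|U|>0$,
$$\sup_g|gVg^{-1}U|=\infty.\tag{9}$$
If $G$ is not unimodular, this follows from $|gVg^{-1}U|\ge|Vg^{-1}u|$ for a fixed $u\in U$.

Let $G$ be unimodular, so that conjugation acts unitarily on $L_2(G)$. We first show that $\inf_g|gKg^{-1}\cap K|=0$ for every compact $K$ (compare [12]). The element $\psi$ of least norm in the closed convex hull of the functions $1_{gKg^{-1}}$ is conjugation invariant. If the infimum were positive, then $\langle\psi,1_K\rangle>0$, so $\psi\ne0$. The function
$$s\mapsto\int\psi(s^{-1}y)\psi(y)\,dy$$
would be continuous, conjugation invariant, positive at $e$ and vanishing at infinity. One of its superlevel sets would make $G$ an [IN] group, a contradiction.

Take a compact $K\supset V^2\cup UU^{-1}$ and put $S=gVg^{-1}$. If $s\in S\cap yU^{-1}$, then $s^{-1}(S\cap yU^{-1})\subset gKg^{-1}\cap K$. Thus the function $y\mapsto|S\cap yU^{-1}|$ is bounded by $|gKg^{-1}\cap K|$. It vanishes outside $SU$ and has integral $|V||U|$. Therefore
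$$|SU|\ge\frac{|V||U|}{|gKg^{-1}\cap K|},$$
which proves (9).

Given $F_n$, choose $U$ with $|F_nU|\le2|U|$ by theorem 6. For the window $F_ng$, the set $E=F_nUg$ has frequency $1$ at every point of $g^{-1}Ug$. Its halo therefore contains $Vg^{-1}Ug$, and
$$\frac{|Vg^{-1}Ug|}{|E|}=\frac{|gVg^{-1}U|}{|F_nU|}\ge\frac{|gVg^{-1}U|}{2|U|}.$$
By (9), some $g=g_n$ makes this ratio at least $n$. Right translations do not affect (1). ⋄

### 7.2 Proof of Theorem 3

The group is unimodular. Normalize Haar measure so that $\{h:h^{-1}0\in S\}$ has the Lebesgue measure of $S$.

If $h\in gF_n\triangle F_n$, then $h^{-1}0$ lies within distance $t=|g0|$ of $\partial D_n$. For $r_n>t$, convexity bounds the measure of this boundary layer by $((1+t/r_n)^d-(1-t/r_n)^d)|D_n|$. This gives (1).

Take $V=\{v:|v0|<1\}$. From $M_n(E,g)\le|F_n|^{-1}\int_{F_nV}1_E(hg)\,dh$ and Markov's inequality we obtain
$$\kappa_n(\lambda)\le\frac{|F_nV|}{\lambda|F_n|}\le\frac1\lambda\Big(\frac{\operatorname{diam}(D_n)+1}{r_n}\Big)^d.$$
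So bounded eccentricity is sufficient.

For necessity, put $\lambda=\frac12100^{-d}$ and write $D=D_n$. For $S\subset\mathbb R^d$ and $E=\{h:h^{-1}0\in S\}$ we have $A_n(E,g)=|S\cap g^{-1}D|/|D|$. Since $V$ contains all rotations about $0$,
$$\kappa_n(\lambda)\ge\frac{|S^*|}{|S|},\qquad S^*=\{q:|S\cap(q+OD)|>\lambda|D|\text{ for some }O\in SO(d)\}.\tag{10}$$
The supremum of this ratio over $S$ is unchanged when $D$ is rotated or dilated.

Dilate $D$ so that its farthest point $p$ from $0$ has norm $5/2$, and let $r$ be the new inradius. If the eccentricities are unbounded, we can make $r$ arbitrarily small by the choice of $n$. By John's ellipsoid theorem, $D$ has width at most $2dr$. As $0\in D$, there is a unit vector $w$ with $|\langle u,w\rangle|\le2dr$ on $D$. Remove from $w$ its component along $p$ and normalize. For small $r$, the bound becomes at most $8dr$. After a rotation we may thus assume
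$$p=-\tfrac52e_1,\qquad D\subset\{|u_2|\le8dr\}.$$
The set $D'=p+\frac1{100}(D-p)$ is contained in $D$, has measure $2\lambda|D|$, and lies within distance $1/20$ of $p$.

Given $J$, take $r$ so small that also $12dr\le2^{-J-1}$, and put $S=K_J\times[-2,2]^{d-2}$. Let
$$q=(x',z',q'),\qquad(x',z')\in K_J^*,\quad2.6\le x'\le2.7,\quad q'\in[-1,1]^{d-2}.$$
Take $s$ from lemma 5, and let $O$ rotate the first two coordinates through the angle $\arctan s$.

The first coordinate of $q+Op$ is $x'-5/(2\sqrt{1+s^2})\in[0.1,0.94]$. So all points of $q+OD'$ have first coordinate in $[0,1]$, and their last $d-2$ coordinates lie in $[-2,2]$. In the first two coordinates, their vertical distance from the line of slope $s$ through $(x',z')$ is at most $8\sqrt2\,dr\le2^{-J-1}$. Hence $q+OD'\subset S$, and $q\in S^*$.

We have shown $|S^*|\ge2^{d-2}/10$, whereas $|S|\le4^{d-1}/J$. As $J$ is arbitrary, (10) shows that the halo condition fails. ⋄

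### 7.3 Proof of Theorem 4

Haar measure is Lebesgue measure. Write $a,b,c$ for $a_n,b_n,c_n$. Left multiplication by $(p,q,r)$ changes the coordinates of a point of $F_n$ by at most $|p|$, $|q|$ and $|r|+|p|b$. This gives (1). We take $V=(-1,1)^3$.

*Lower bound.* Suppose that $J=\lfloor\log_2(a/(6c))\rfloor\ge1$, and put
$$E=\{(x,y,z):(x,z)\in\tfrac a3K_J,\ |y|\le b+1\}.$$
Let $g=(x',y',z')$ with $(x',z')\in\frac a3K_J^*$ and $0<y'<1$. Let $s$ be the corresponding slope from lemma 5. Then $v=(0,s-y',0)$ lies in $V$, and for $h=(x,y,z)\in F_n$,
$$hvg=(x'+x,\ s+y,\ z'+z+sx).$$
Since $c\le\frac a32^{-J-1}$, this point lies in $E$ whenever $0\le x'+x\le a/3$. As $2a/3\le x'\le a$, that happens on one sixth of $F_n$. So $g\in H_n(E,1/7)$. Comparing measures gives
$$\kappa_n(1/7)\ge\frac{(a/3)^2}{(a/3)^2(4/J)(2b+2)}\ge\frac J{16b}.\tag{11}$$

*Upper bound.* Let $|E|<\infty$. Write $E_y=\{(x,z):(x,y,z)\in E\}$ and
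$$f_j=\frac1b\int_{|y-j|\le3b}1_{E_y}\,dy\qquad(j\in\mathbb Z).$$
Let $g=(x',y',z')$ with $j\le y'<j+1$, let $v=(p,q,r)\in V$, and put $s=y'+q$. For $h=(x,y,z)\in F_n$,
$$hvg=(x'+\tilde x,\ s+y,\ z'+\tilde z+s\tilde x),\qquad\tilde x=x+p,\quad\tilde z=z+r-pq.$$
Here $|\tilde x|\le2a$, $|\tilde z|\le3c$, $|s-j|\le2$ and $|s+y-j|\le3b$. It follows that
$$M_n(E,g)\le\sup_{|s-j|\le2}T_sf_j(x',z').$$
By lemma 6,
$$\int_GM_n(E,g)^2\,dg\le C\sum_j\big(\|f_j\|_2^2+L\|\Pi_jf_j\|_2^2\big).$$
The Cauchy–Schwarz inequality gives
$$\|f_j\|_2^2\le\frac6b\int_{|y-j|\le3b}|E_y|\,dy,\qquad\|\Pi_jf_j\|_2^2\le\frac6b\int_{\mathbb R}\|\Pi_j1_{E_y}\|_2^2\,dy.$$
Each $y$ occurs in the first integral for at most $7b$ values of $j$, so $\sum_j\|f_j\|_2^2\le42|E|$. By (8), $\sum_j\|\Pi_jf_j\|_2^2\le42|E|/b$. Chebyshev's inequality now yields
$$\kappa_n(\lambda)\le\frac{42C}{\lambda^2}\Big(1+\frac Lb\Big).\tag{12}$$
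The theorem follows from (11) and (12). ⋄

## 8 Discussion

For actions of the amenable groups considered here, the ergodic decomposition of AMS sources is a property of the averaging windows, and the halo condition describes it completely. It can be taken for granted, whatever the Følner sequence, exactly in the [IN] groups.

In the counterexample, each $Q^\theta$ arises from the Poisson source by moving points within their orbits. It is therefore ergodic, since $m$ is ergodic by lemma 3. So $P$ does split into ergodic sources, and what the components lose is asymptotic mean stationarity. Uniform convergence of the averages of $P$, which is the starting point in [14], does not prevent this loss.

Our results concern group actions. We have not treated noninvertible semigroup actions. Nor have we determined the Følner sequences along which every AMS source converges in total variation.

## A Proof of Lemma 3

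We first show that for every nonempty compact $K\subset G$,
$$\sup_g\mu_n(gK)\to0.\tag{13}$$
If $G$ is unimodular, then $|F_n|=\int_G|gF_n\cap F_n|/|F_n|\,dg$. This tends to infinity by (1), Fatou's lemma and $|G|=\infty$. As $\mu_n(gK)\le|K|/|F_n|$, we get (13).

Otherwise let $\Delta$ be the modular function, and choose $s$ with $\Delta(s)>\max_K\Delta/\min_K\Delta$. For every $g$, the sets $s^igK$, $i\ge0$, are disjoint. Hence, for every $j$,
$$j\,\mu_n(gK)\le1+\sum_{i<j}\|\delta_{s^{-i}}*\mu_n-\mu_n\|.$$
Letting first $n$ and then $j$ tend to infinity proves (13).

Now let $Q=fm$. Convolution with $\mu_n$ does not increase $\|\cdot\|$. By approximation in $L_1(m)$, we may therefore assume that the probability density $f$ is bounded and depends only on the atoms in $K\times[0,\infty)$, for some compact $K$.

The density of $\mu_n*Q$ is $\int f(h^{-1}x)\,d\mu_n(h)$, which has mean $1$. Under $m$, the variables $f(g^{-1}x)$ and $f(h^{-1}x)$ are independent unless $h\in gKK^{-1}$. So the variance of this density is at most $\|f\|_2^2\sup_g\mu_n(gKK^{-1})$, which tends to $0$ by (13). ⋄

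## B Proof of Lemma 5

For $s=\sum_{i=1}^Js_i2^{-i}$ with $s_i\in\{0,1\}$, let
$$\ell_s(x)=\sum_{i=1}^Js_i2^{-i}(x-i/J).$$
This is a line of slope $s$. Define
$$K_J=\bigcup_s\{(x,z):0\le x\le1,\ |z-\ell_s(x)|\le2^{-J}\},$$
$$K_J^*=\bigcup_s\{(x,z):2\le x\le3,\ |z-\ell_s(x)|\le2^{-J-1}\}.$$
The third property is the triangle inequality.

Let $(k-1)/J\le x\le k/J$. The terms of $\ell_s(x)$ with $i\ge k$ are nonpositive, and their total size is at most
$$\sum_{i\ge k}2^{-i}(i-k+1)/J=2^{2-k}/J.$$
So the section of $K_J$ at $x$ is covered by $2^{k-1}$ intervals of length $2^{2-k}/J+2^{1-J}$. Its measure is at most $2/J+2^{k-J}$. Integrating over $x$ gives $|K_J|\le4/J$.

Finally let $x\ge2$. If $s$ and $s'$ first differ in digit $i$, then
$$|\ell_s(x)-\ell_{s'}(x)|\ge(x-i/J)\Big(2^{-i}-\sum_{j=i+1}^J2^{-j}\Big)\ge2^{-J}.$$
Hence each section of $K_J^*$ consists of $2^J$ intervals of length $2^{-J}$ with disjoint interiors. ⋄

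## C Proof of Lemma 6

The operator $T_s$ has the Fourier multiplier
$$t_s(\xi,\zeta)=\hat\phi(a(\xi+s\zeta))\,\hat\phi(c\zeta).$$
Split $u=\sum_{l\ge0}u_l$, where $u_0$ has the frequencies with $a|\zeta|\le1$ and, for $l\ge1$, $u_l$ has those with $2^{l-1}<a|\zeta|\le2^l$. The factor $\hat\phi(c\zeta)$ gives $T_su_l=0$ for $l>L$.

Let $I=[j-2,j+2]$. Every $w\in C^1(I)$ satisfies
$$\sup_I|w|^2\le\frac14\int_I|w|^2+2\int_I|w||w'|\le2\int_I\big(2^l|w|^2+2^{-l}|w'|^2\big).$$
Apply this to $s\mapsto T_su_l(x',z')$ and use Plancherel's theorem. We obtain
$$\Big\|\sup_{s\in I}|T_su_l|\Big\|_2^2\le C\iint|\hat u_l|^2\,\Lambda_l\,d\xi\,d\zeta,\qquad\Lambda_l=\int_I\big(2^l|t_s|^2+2^{-l}|\partial_st_s|^2\big)\,ds.$$

For $l=0$, both $t_s$ and $\partial_st_s$ are bounded on the frequencies of $u_0$, so $\Lambda_0\le C$ there.

For $l\ge1$, substituting $a(\xi+s\zeta)$ for $s$ shows that, on the frequencies of $u_l$,
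$$\Lambda_l\le C\Big(\frac{2^l}{a|\zeta|}+\frac{a|\zeta|}{2^l}\Big)\le3C.$$
Moreover, $\Lambda_l$ vanishes there unless $|\xi+s\zeta|\le1/a<|\zeta|$ for some $s\in I$. That inequality implies $|\xi+j\zeta|\le3|\zeta|$.

Thus the squared maximal norm is at most $C\|u_0\|_2^2$ for $l=0$, and at most $C\|\Pi_ju_l\|_2^2$ for $l\ge1$. By the triangle and Cauchy–Schwarz inequalities,
$$\Big\|\sup_{s\in I}|T_su|\Big\|_2^2\le C\Big(\|u_0\|_2^2+L\sum_{l=1}^L\|\Pi_ju_l\|_2^2\Big).$$
The $u_l$ have disjoint frequency supports, and the lemma follows. ⋄
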